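# Label-Universal Rate-Distortion-Classification Representations for Bernoulli Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much rate a universal rate-distortion-classification (RDC) encoder needs when it must be fixed before the classification variable is known. The encoder has to support, for every label, every operating point that a label-aware encoder reaches at rate $R$. Classification loss is conditional entropy. For every Bernoulli source under Hamming distortion, we determine the minimum rate exactly. It is at most $R\log_2 e\approx1.443R$, and this factor is sharp. A single binary reconstruction attains it, so the decoder need not know the label either. For an arbitrary finite source, with the classification constraints alone, the minimum rate lies between $\Sigma(R)-1$ and $\Sigma(R)+2$ nats, where $\Sigma(R)=\sum_x\min\{R,\,p_x\ln(1/p_x)\}$. A one-shot erasure encoder achieves the upper bound.

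## I. Introduction

Classical rate-distortion theory measures a reconstruction by its distance from the source [1]. Newer formulations add a constraint on perceptual quality [2] or on a downstream task. In the rate-distortion-classification (RDC) problem [3], the task is a label $S$, and the constraint bounds its conditional entropy given the reconstruction. Without the distortion constraint, this is the information bottleneck problem [4], [5].

An encoder often has to serve more than one operating point. Zhang *et al.* [6] formalized such *universal representations* and their *rate penalty* for perception constraints, and Nguyen *et al.* [7] did so for classification constraints. Nguyen, Nguyen and Bose [8] studied Bernoulli sources whose label is the source plus symmetric noise, and gave computable bounds on the penalty.

In [7] and [8], the label is known when the encoder is designed. For the symmetric label of [8], Mrs. Gerber's lemma [9] shows that the distortion-optimal test channel also minimizes classification loss, so the penalty is in fact zero. Stored data, however, may later be used for a label that nobody anticipated. This raises our question: *what is the rate penalty when the label itself is unknown?*

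Shared encoders for given task families have been studied under average loss [10], worst-case loss [11], and separate risk constraints [12]. Dubois *et al.* [13] preserve all tasks that share an invariance. Two other results are closest to ours. Liu, Hassani and Urbanke [14] found the least channel from which every symmetric binary-input channel of a given capacity can be simulated. Our benchmarks include asymmetric channels, and we compare task performance rather than require simulation. Tang and Chen [15] proved that a binary representation is optimal in the information bottleneck for a binary source and any *one* label.

In this paper, we find the least rate at which one representation of a Bernoulli source matches the rate-$R$ optimum for *all* labels and for Hamming distortion (Theorem 3). The main tool is an asymmetric counterpart of Mrs. Gerber's lemma, which reduces the comparison over all labels to two scalar inequalities (Theorem 2). We then drop the distortion constraint and determine the rate for every finite source within an interval of three nats (Theorem 6).

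## II. RDC Tradeoff with an Unknown Label

### A. Problem Formulation

The source $X$ takes values in a finite alphabet with probabilities $p_x\in(0,1)$. A *representation* $Z$ is the output of a channel $p_{Z|X}$ with any output alphabet. A *label* is a finite-valued variable $S$ given by an arbitrary channel $p_{S|X}$, with $S\to X\to Z$.

Information is in nats unless stated otherwise. We write $\bar t=1-t$, $h$ for binary entropy, and $h^{-1}$ for its inverse with values in $[0,\frac12]$. We often use the increasing concave function
$$\ell(t)=\frac{t-1}{\ln t}=\int_0^1t^y\,dy,\qquad t>0 .$$

**Distortion and classification constraints.** Let $X$ be Bernoulli. Following [8], let $\Pi_S(p_{Z|X})$ be the set of pairs $(D,C)$ for which some decoder $p_{\hat X|Z}$ with binary output satisfies
$$P(X\ne\hat X)\le D,\qquad H(S|\hat X)\le C .$$
Let $\Theta_S(R)$ be the union of $\Pi_S(p_{Y|X})$ over all $Y$ with $I(X;Y)\le R$.

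**Definition 1 (Label-Universal RDC Function).** For a Bernoulli source,
$$R_{\rm DC}(R)=\inf\{I(X;Z):\ \Theta_S(R)\subseteq\Pi_S(p_{Z|X})\text{ for every label }S\}.$$
For $R\le H(X)$, the *rate penalty* is $\Delta(R)=R_{\rm DC}(R)-R$.

The decoder in this definition may depend on the label and on the operating point.

**Definition 2 (Classification-Only Functions).** For a finite source, $R_{\rm C}(R)$ is the infimum of $I(X;Z)$ over all $Z$ such that
$$H(S|Z)\le H(S|Y)\quad\text{for every label }S\text{ and every }Y\text{ with }I(X;Y)\le R. \tag{1}$$
Its one-shot version $R^*_{\rm C}(R)$ is the infimum of $H(Z|U)$, where the common randomness $U$ is independent of $(X,S)$ and the pair $(Z,U)$ satisfies (1).

Since $I(X;Z,U)\le H(Z|U)$, we have $R_{\rm C}\le R_{\rm C}^*$.

### B. Tradeoff for One-Sided Labels

Split the mutual information by source symbol:
$$I(X;Z)=\sum_xJ_x(Z),\qquad J_x(Z)=p_x\,D_{\rm KL}(p_{Z|X=x}\|p_Z).$$
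Each term corresponds to a task. The *one-sided label* $S_{x,\delta}$ equals $1$ with probability $\delta$ when $X=x$, and is $0$ otherwise.

For $0\le R\le h(p)$, let $\beta=\beta(p,R)\in[p,1]$ be the unique solution of
$$h(p)-\frac p\beta\,h(\beta)=R. \tag{2}$$
Set $\beta=1$ for $R>h(p)$, and define $M(p,R)=p\ln(\beta/p)$.

**Lemma 1.** Fix a symbol $x$ and put $p=p_x$.

(a) For every $Z$, $I(S_{x,\delta};Z)/\delta\to J_x(Z)$ as $\delta\to0$.

(b) The maximum of $J_x(Y)$ subject to $I(X;Y)\le R$ is $M(p,R)$. It is attained by a binary $Y$ with $P(X=x|Y)\in\{0,\beta\}$.

(c) For $0<R<h(p)$, we have $\partial M/\partial R=\ell(1-\beta)$. Hence $M(p,\cdot)$ is strictly concave on $[0,h(p)]$. For all $R\ge0$,
$$\min\{R,\ p\ln(1/p)\}-p\ \le\ M(p,R)\ \le\ R\,\ell(\bar p).$$

*Proof.* See Appendix A.

Part (b) is a limiting case of the Z-channel example of Witsenhausen and Wyner [5].

The lemma gives our converse. Suppose $Z$ satisfies (1) for one-sided labels and binary $Y$. Parts (a) and (b) give $J_x(Z)\ge M(p_x,R)$ for each $x$, so
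$$I(X;Z)\ge\sum_xM(p_x,R). \tag{3}$$

## III. Classification Performance of a Fixed Representation

For a binary representation of a Bernoulli source, one-sided labels decide whether it outperforms another representation on every label.

**Theorem 2.** Let $X$ be Bernoulli, let $Z$ be a binary representation, and let $Y$ be any representation. Then $H(S|Z)\le H(S|Y)$ for every label $S$ if and only if
$$J_0(Z)\ge J_0(Y)\qquad\text{and}\qquad J_1(Z)\ge J_1(Y).$$

*Proof.* See Appendix B.

This comparison is the less noisy order [16] at a fixed input distribution. For a uniform source and symmetric channels, $J_0=J_1=I/2$, and we recover the known extremality of the binary symmetric channel [9], [17]. The proof combines a concavity property observed by Tang and Chen [15] with a sign-change argument in the style of Karlin and Novikoff [18].

## IV. Label-Universal Encoder Representation

### A. Bernoulli Sources

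**Theorem 3.** Let $X\sim\mathrm{Bern}(q)$ with $0<q<1$, and let $0<R<h(q)$. Put $\beta_1=\beta(q,R)$ and $\beta_0=\beta(\bar q,R)$. Under Hamming distortion,
$$\boxed{\,R_{\rm DC}(R)=R_{\rm C}(R)=q\ln\frac{\beta_1}{q}+\bar q\ln\frac{\beta_0}{\bar q}\,}$$
Both infima are attained by one binary reconstruction $\hat X^*$. It satisfies (1) and
$$P(X\ne\hat X^*)\le h^{-1}\big(h(q)-R\big). \tag{4}$$

*Proof.* See Appendix C.

The reconstruction is found by solving $J_1=M(q,R)$ and $J_0=M(\bar q,R)$ for its two posterior probabilities. These equations do not involve distortion. Most of the proof shows that their solution nevertheless satisfies (4).

**Corollary 4.** Under the assumptions of Theorem 3,
$$R<R_{\rm DC}(R)<\left(\frac{q}{\ln(1/\bar q)}+\frac{\bar q}{\ln(1/q)}\right)R\le R\log_2e .$$
As $R\to0$, the ratio $R_{\rm DC}(R)/R$ tends to the expression in parentheses, which equals $\log_2e$ at $q=\frac12$.

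*Proof.* By Lemma 1(c), $M(q,R)+M(\bar q,R)$ is strictly concave on $[0,h(q)]$, with initial slope $\ell(\bar q)+\ell(q)$. It equals $R$ at both endpoints. Concavity of $\ell$ gives $\ell(\bar q)+\ell(q)\le2\ell(\frac12)=\log_2e$. ∎

**Numerical example.** For a fair bit, the tradeoff in bits is $R=1-h(\beta)/(2\beta\ln2)$ and $R_{\rm DC}=\log_2(2\beta)$.

| $\beta$ | 0.55 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $R$ | 0.097 | 0.191 | 0.371 | 0.549 | 0.739 |
| $R_{\rm DC}(R)$ | 0.138 | 0.263 | 0.485 | 0.678 | 0.848 |

**Operational meaning.** Theorem 3 also gives the asymptotic rate in the block model of [8]. There the pairs $(X_t,S_t)$ are i.i.d., the rate is $\frac1nH(Z|U)$, and both constraints are averaged over $t$.

For the converse, let $T$ be a uniform time index. The representation $(Z,U,T)$ of $X_T$ satisfies
$$I(X_T;Z,U,T)\le\tfrac1nH(Z|U),\qquad H(S_T|Z,U,T)\le\tfrac1n\textstyle\sum_tH(S_t|\hat X_t),$$
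so (3) applies.

For achievability, we use the strong functional representation lemma [19]. A channel output carrying $I$ bits about its input can be generated from the input and an independent seed $U$, with entropy at most $I+\log_2(I+1)+4$ bits given $U$. Apply this to $n$ independent uses of $p_{\hat X^*|X}$.

### B. Finite Sources

For larger alphabets, we replace Theorem 2 by a product form of the data-processing inequality. Define
$$\kappa(t)=(1+t)\ln(1+1/t)-1,\qquad 0<t\le1 .$$

**Theorem 5.** For every finite source and every Markov chain $S\to X\to Y$,
$$I(S;Y)\le I(X;Y)\sum_x\frac{D_{\rm KL}(p_{S|X=x}\|p_S)}{\kappa(p_x)}\le\frac{I(S;X)\,I(X;Y)}{p_{\min}\,\kappa(p_{\min})}.$$

*Proof.* See Appendix D.

The last constant is asymptotically sharp as $p_{\min}\to0$: take both $S$ and $Y$ to be the indicator of a least likely symbol. For a fair bit, the related extremal problem is studied in [20], [21].

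The connection between contraction inequalities and erasure channels is standard [22]. The first inequality in Theorem 5 lets us choose a separate erasure probability for each symbol. The resulting rate is close to the source entropy with each term clipped at $R$:
$$\Sigma(R)=\sum_x\min\{R,\ p_x\ln(1/p_x)\}.$$

**Theorem 6.** For every finite source and every $R>0$,
$$\Sigma(R)-1\le R_{\rm C}(R)\le R^*_{\rm C}(R)\le\Sigma(R)+2 .$$
If $R\le H(X)$, then also $\frac13\Sigma(R)\le R_{\rm C}(R)\le R_{\rm C}^*(R)\le13\,\Sigma(R)$. The upper bounds are achieved by a one-shot encoder that either reveals or erases $X$.

*Proof.* See Appendix E.

For a uniform source on $K$ symbols, $\Sigma(R)=\min\{KR,\ln K\}$.

## V. Conclusion

We determined the rate penalty for an unknown label for every Bernoulli source under Hamming distortion. Two families of one-sided labels force the whole penalty, and one binary reconstruction meets all remaining requirements at no further cost. For finite sources under classification constraints alone, we determined the rate up to universal additive and multiplicative constants. An exact formula for larger alphabets remains open.

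## Appendix

### A. Proof of Lemma 1

Let $\xi$ be the posterior probability of $\{X=x\}$ given the representation. Then $\mathbb E\xi=p$ and $J_x=\mathbb E[\xi\ln(\xi/p)]$.

**Part (a).** We have
$$I(S_{x,\delta};Z)=\delta J_x(Z)+\mathbb E\Big[(1-\delta\xi)\ln\frac{1-\delta\xi}{1-\delta p}\Big].$$
By Jensen's inequality and $\ln t\le t-1$, the last term lies between $0$ and $\delta^2\mathrm{Var}(\xi)/(1-\delta p)$.

**Part (b).** Let $\rho(t)=\sum_{n\ge1}\frac{t^n}{n(n+1)}$, so that $\bar t\ln\bar t=-t+t\rho(t)$ and $0\le\rho\le1$ on $[0,1]$. The left side of (2) equals
$$G_p(\beta)=p\,[\ln(\beta/p)+\rho(\beta)-\rho(p)], \tag{5}$$
which increases strictly from $0$ to $h(p)$ on $[p,1]$. Also,
$$I(\mathbf 1\{X=x\};Y)=J_x(Y)+\mathbb E[\xi\rho(\xi)]-p\rho(p). \tag{6}$$

Put $\gamma=pe^{J_x(Y)/p}$, so that $\ln\gamma=\mathbb E[\ln\xi\,|X=x]$. Since $y\mapsto\rho(e^y)$ is convex,
$$\mathbb E[\xi\rho(\xi)]=p\,\mathbb E[\rho(\xi)|X=x]\ge p\rho(\gamma).$$
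Thus $R\ge I(X;Y)\ge G_p(\gamma)$. This gives $\gamma\le\beta$, that is, $J_x(Y)\le M(p,R)$.

For equality, let $Y$ depend on $X$ only through $\mathbf 1\{X=x\}$, with $\xi\in\{0,\beta\}$. Then $I(X;Y)=G_p(\beta)\le R$ and $J_x(Y)=M(p,R)$.

**Part (c).** Differentiation gives $dR/d\beta=p\ln(1/\bar\beta)/\beta^2$ and $dM/d\beta=p/\beta$. Hence $\partial M/\partial R=\ell(\bar\beta)$, which decreases strictly from $\ell(\bar p)$. For $R\le h(p)$, (5) gives $M\ge R-p$. For larger $R$, $M=p\ln(1/p)$. ∎

### B. Proof of Theorem 2

Necessity follows from Lemma 1(a). For sufficiency, let $q=P(X=1)$ and $\xi_Z=P(X=1|Z)$, and define
$$\Gamma_Z(t)=\mathbb E(\xi_Z-t)^+-(q-t)^+\ge0 .$$
Let $F$ be convex and continuous on $[0,1]$ and twice continuously differentiable in its interior. Taylor's formula gives
$$\mathbb EF(\xi_Z)-F(q)=\int_0^1\Gamma_Z(t)F''(t)\,dt. \tag{7}$$
In particular, $J_1(Z)=\int\Gamma_Z(t)\,dt/t$ and $J_0(Z)=\int\Gamma_Z(t)\,dt/\bar t$.

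**Concavity of the label weight.** Write $w_x(s)=p_{S|X}(s|x)$ and omit label values of probability zero. Apply (7) to the negative entropy of $\bar tw_0+tw_1$:
$$I(S;Z)=\int_0^1\frac{\Gamma_Z(t)\,\omega(t)}{t\bar t}\,dt,\qquad \omega(t)=\sum_s\frac{(w_1(s)-w_0(s))^2}{w_0(s)/t+w_1(s)/\bar t}.$$
Each summand is a nonnegative multiple of a weighted harmonic mean of $t$ and $\bar t$. Hence $\omega$ is nonnegative and concave, as observed in [15], and it extends continuously to $[0,1]$.

**Sign changes.** Let $a\le b$ be the values of $\xi_Z$, and put $N=\Gamma_Z-\Gamma_Y$. Outside $(a,b)$ we have $\Gamma_Z=0$, so $N\le0$. On $[a,b]$, $N$ is an affine function minus the convex function $\mathbb E(\xi_Y-t)^+$. Therefore $\{N>0\}$ is empty or an interval $(t_1,t_2)$.

If it is empty, $J_1(Z)\ge J_1(Y)$ forces $N\equiv0$, and we are done.

Otherwise, let $L$ be the affine function that agrees with $\omega$ at $t_1$ and $t_2$. By concavity, $(\omega-L)N\ge0$ on $[0,1]$, and $L(0),L(1)\ge0$. Since $L(t)=L(0)\bar t+L(1)t$,
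$$I(S;Z)-I(S;Y)\ge\int_0^1\frac{N(t)L(t)}{t\bar t}\,dt=L(0)[J_1(Z)-J_1(Y)]+L(1)[J_0(Z)-J_0(Y)]\ge0. \qquad∎$$

### C. Proof of Theorem 3

Write $M_1=M(q,R)$ and $M_0=M(\bar q,R)$.

**Lower bound.** Suppose $Z$ is feasible in Definition 1. For binary $Y$ with $I(X;Y)\le R$, the pair $(1,H(S|Y))$ belongs to $\Theta_S(R)$. Data processing then gives $H(S|Z)\le H(S|Y)$. Hence (3) bounds both $R_{\rm DC}$ and $R_{\rm C}$ below by $M_0+M_1$.

**Construction.** For $0\le a\le q<b\le1$, consider the binary reconstruction with
$$P(X=1|\hat X=0)=a,\qquad P(X=1|\hat X=1)=b,\qquad w:=P(\hat X=1)=\frac{q-a}{b-a}.$$
Its function $\Gamma$ equals $\min\{\bar w(t-a),\,w(b-t)\}$ on $[a,b]$ and vanishes elsewhere. The quantities $J_i(a,b)$ are continuous and vanish at $a=q$. By (7), they are strictly decreasing in $a$ and nondecreasing in $b$.

For $b\in[\beta_1,1]$ we have $J_1(0,b)\ge M_1$. So there is a unique $a(b)\in[0,q)$ with $J_1(a(b),b)=M_1$, and it is continuous in $b$.

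The reconstructions $(0,\beta_1)$ and $(\bar\beta_0,1)$ both have rate $R$, so Lemma 1(b) applies to them:

- At $b=\beta_1$, we have $a(b)=0$ and $J_0(0,\beta_1)\le M_0$.
- At $b=1$, the bound $J_1(\bar\beta_0,1)\le M_1$ gives $a(1)\le\bar\beta_0$. Hence $J_0(a(1),1)\ge J_0(\bar\beta_0,1)=M_0$.

The intermediate value theorem yields $(a,b)$ with $J_1=M_1$ and $J_0=M_0$. Call this reconstruction $\hat X^*$. Its rate is $M_0+M_1$, and it satisfies (1) by Lemma 1(b) and Theorem 2.

By Fano's inequality, the right side of (4) is a lower bound on the distortion of every rate-$R$ representation. It therefore remains only to prove (4).

The sum $M_0+M_1$ is strictly concave in $R$ and equals $R$ at $0$ and $h(q)$, so $M_0+M_1>R$. If $a=0$ or $b=1$, then $\hat X^*$ would be one of the two rate-$R$ reconstructions above. Thus $0<a<q<b<1$. By exchanging the source symbols if necessary, assume $a+b\le1$.

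**Auxiliary facts.** Define
$$\Lambda(x_1,x_2,x_3)=\Big(\mathbb E\frac1{\lambda_1x_1+\lambda_2x_2+\lambda_3x_3}\Big)^{-1},$$
where $\lambda$ is uniform on the probability simplex. As a harmonic mean of linear functions, $\Lambda$ is concave. It is also symmetric, strictly increasing, and at most the arithmetic mean.

By the Hermite–Genocchi formula, $1/(2\Lambda)$ is the second divided difference of $t\ln t$ at $x_1,x_2,x_3$. With $v=(q-a)(b-q)$, this gives
$$M_1=\frac{v}{2\Lambda(a,q,b)},\qquad M_0=\frac{v}{2\Lambda(\bar a,\bar q,\bar b)}. \tag{8}$$

**Lemma 7.**

(i) If $0\le a\le q\le b$ and $a+2b\le\frac32$, then $\Lambda(\bar a,\bar q,\bar b)\ge\ell(\bar q)\ln2$.

(ii) If $0<c\le\frac12$ and $d=\frac34-\frac c2$, then $\Lambda(c,c,d)\le\ell(c)\ln2$.

*Proof.* (i) By monotonicity, take $b=\frac34-\frac a2$. Then $(a,q)$ ranges over the triangle with vertices $(0,0)$, $(0,\frac34)$ and $(\frac12,\frac12)$. Cut it along $q=\frac14$.

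On the part $q\le\frac14$, bound the concave function $\ell(\bar q)\ln2$ by its tangent at $0$, namely $(1-\frac q2)\ln2$. On the other part, use its tangent at $\frac12$, namely $\frac12+(\frac1{\ln2}-1)(\frac12-q)$.

Since $\Lambda$ is concave, it suffices to check the vertices of the two parts. In the table, $\Lambda$ is rounded down and the tangents are rounded up. At $q=\frac14$ we list the larger tangent.

| $(a,q)$ | $(0,0)$ | $(0,\frac14)$ | $(\frac14,\frac14)$ | $(\frac12,\frac12)$ | $(0,\frac34)$ |
|---|---|---|---|---|---|
| $\Lambda(\bar a,\bar q,\bar b)$ | 0.6971 | 0.6235 | 0.6110 | $1/2$ | 0.4420 |
| tangent | 0.6932 | 0.6107 | 0.6107 | $1/2$ | 0.3894 |

(ii) For $c\in[\frac14,\frac12]$, we have $\Lambda(c,c,d)\le\frac14+\frac c2\le\ell(c)\ln2$. The second inequality holds by concavity, since it is an equality at both endpoints.

Now let $c\le\frac14$. The divided difference formula shows that the claim is equivalent to
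$$\frac{\ell(c)}{\ell(c/d)}\ge\ell(c)+\frac{d-c}{2\ln2}.$$
The integral formula for $\ell$ shows that $\ln\ell(e^y)$ is convex in $y$. So $t\ell'(t)/\ell(t)=1/\ln(1/t)-t/\bar t$ is increasing, and at $t=\frac25$ it is less than $\frac37$. Since $c/d\le\frac25$, the left side is at least $d^{3/7}$.

Let $\tilde\ell\ge\ell$ be the tangent to $\ell$ at $\frac14$. The function
$$d^{3/7}-\tilde\ell(c)-\frac{d-c}{2\ln2}$$
is concave in $c$. It exceeds $0.011$ at $c=0$ and $0.005$ at $c=\frac14$, so it is positive in between. ∎

**Step 1: $a+2b\ge\frac32$.** Suppose otherwise. Put $\delta=q-a$ and $c=q-\delta/3=(a+2q)/3$, so that $0<c<\frac12$. By (8) and Lemma 7(i),
$$M_0\,\ell(\bar q)\le\frac v{2\ln2}. \tag{9}$$
Write $M_0=s\,\bar q\ln(1/\bar q)$, where $0<s<1$. Since $(b-q)/\bar q\le b\le\frac34$, (9) gives
$$qs\le\frac{3\delta}{8\ln2}\le\frac59\,\delta .$$

At the point of the curve $M(\bar q,\cdot)$ where $M=yM_0$, with $0\le y\le1$, we have $\beta=\bar q^{\,1-ys}$. Bernoulli's inequality gives $1-\beta\ge q-yqs$. Integrating the slope in Lemma 1(c), we obtain
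$$R\le M_0\int_0^1\frac{dy}{\ell(q-\frac59y\delta)}.$$

Use the identity $1/\ell(t)=\int_0^\infty\frac{du}{(u+t)(u+1)}$. For $Q=u+q\ge\delta$, the logarithmic mean dominates the geometric mean, so
$$\int_0^1\frac{dy}{Q-\frac59y\delta}\le\frac1{\sqrt{Q(Q-\frac59\delta)}}\le\frac1{Q-\delta/3}.$$
The last step uses $Q(Q-\frac59\delta)-(Q-\frac\delta3)^2=\frac19\delta(Q-\delta)\ge0$. Hence $R\le M_0/\ell(c)$.

Lemma 1(c) and (9) now give
$$M_1\le R\,\ell(\bar q)\le\frac{v}{2\,\ell(c)\ln2}.$$
By (8), $\Lambda(a,q,b)\ge\ell(c)\ln2$.

On the other hand, $(a,q,\frac34-\frac a2)$ majorizes $(c,c,\frac34-\frac c2)$. Indeed, the sums agree, and the first triple has the smaller minimum and the larger maximum. Symmetry and concavity of $\Lambda$, followed by Lemma 7(ii), give
$$\Lambda(a,q,b)<\Lambda(a,q,\tfrac34-\tfrac a2)\le\Lambda(c,c,\tfrac34-\tfrac c2)\le\ell(c)\ln2 .$$
This is a contradiction.

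**Step 2: the distortion bound.** Step 1 and $a+b\le1$ give $a\le\bar b<\frac12$ and
$$r:=\frac{\bar b-a}{b-a}\in[0,\tfrac13].$$
Let $\phi(t)=a+r(t-a)$, so that $\phi(a)=a$ and $\phi(b)=\bar b$. The error probability is $P_e=\bar wa+w\bar b=\phi(q)<\frac12$. Applying (7) on $[a,b]$ to $-h\circ\phi$ gives
$$h(P_e)-H(X|\hat X^*)=\int_a^b\Gamma(t)\,\frac{r^2}{\phi(t)(1-\phi(t))}\,dt. \tag{10}$$

We compare this with the excess rate. Let $\eta=P(X=0|\hat X^*)\in\{\bar a,\bar b\}$. The equation $J_0=M_0$ says that $\mathbb E[\eta\ln(\eta/\beta_0)]=0$, so $\bar b<\beta_0<\bar a$. By (5) and (6),
$$I(X;\hat X^*)-R=\mathbb E\big[\eta\,(\rho(\eta)-\rho(\beta_0))\big].$$

Put $\theta(y)=(y\rho'(y))'=\sum_{n\ge1}\frac n{n+1}y^{n-1}$. Expand $\rho$ about $\beta_0$ in the variable $\ln y$. The first-order term has expectation zero, which leaves
$$I(X;\hat X^*)-R=\bar w\bar a\int_{\beta_0}^{\bar a}\theta(y)\ln\frac{\bar a}y\,dy+w\bar b\int_{\bar b}^{\beta_0}\theta(y)\ln\frac y{\bar b}\,dy .$$
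Substitute $y=\bar t$. We have $\bar a\ln(\bar a/\bar t)\ge t-a$ and $\bar b\ln(\bar t/\bar b)=(b-t)/\ell(\bar t/\bar b)$, with $\ell(\bar t/\bar b)\ge1$. Therefore
$$I(X;\hat X^*)-R\ge\int_a^b\Gamma(t)\,\frac{\theta(\bar t)}{\ell(\bar t/\bar b)}\,dt. \tag{11}$$

We claim that the integrand in (11) dominates that in (10). Let $r_0=\min\{\frac13,\bar b/b\}$, so that $r\le r_0$. Checking the endpoints shows that $r_0t\le\phi(t)\le\frac12$ on $[a,b]$. Hence
$$\phi(t)(1-\phi(t))\ge r_0t(1-t/3).$$
Also, $r_0\,\ell(\bar t/\bar b)\le\frac13\ell(4\bar t)$. For $\bar b\ge\frac14$, this follows because $\ell$ increases. For $\bar b<\frac14$, it follows because $r_0\le\frac43\bar b$ and $\ell(y)/y$ decreases.

The claim thus reduces to
$$\ell(4y)\le(2+y)(1-y)\theta(y),\qquad0<y<1 .$$
Since $(1-y)\theta(y)=\sum_{n\ge0}\frac{y^n}{(n+1)(n+2)}$, we have
$$(2+y)(1-y)\theta(y)\ge1+\tfrac56y+\tfrac13y^2+\tfrac{11}{60}y^3\ge0.65+1.64y .$$
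The last bound comes from the tangent to the cubic at $y=\frac34$. The tangent to the concave function $\ell(4y)$ at $y=\frac12$ gives $\ell(4y)\le0.64+1.61y$. This proves the claim.

Combining (10) and (11),
$$h(P_e)\le H(X|\hat X^*)+I(X;\hat X^*)-R=h(q)-R .$$
Since $P_e<\frac12$, (4) follows. ∎

### D. Proof of Theorem 5

Let $\psi(u)=(1+u)\ln(1+u)-u$ for $u\ge-1$, so that $\kappa(t)=t\psi(1/t)$. We use three properties.

1. The function $\psi(u)/u^2=\int_0^1\frac{1-y}{1+yu}\,dy$ is decreasing. Hence $\psi(|u|)\le\psi(u)$, the increasing function $\sqrt\psi$ is subadditive on $[0,\infty)$, and $t\kappa(t)$ is increasing.
2. The function $y\mapsto\ln\psi(e^y)$ is concave. Indeed, $\psi(u)/(u\psi'(u))=1+1/u-1/\ln(1+u)$ is increasing for $u>0$, because $\ln(1+u)\le u/\sqrt{1+u}$.
3. The function $\sigma(z)=\sqrt{\psi(-z)}$ is increasing and convex on $[0,1]$. It is the Euclidean norm of the nonnegative increasing convex functions $z^{n/2}/\sqrt{n(n-1)}$, $n\ge2$.

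Let $u,v\ge-1$ be functions on the source alphabet with mean zero under $p$. Then $|u_x|,|v_x|\le1/p_x$ and $\mathbb E[uv]\ge-1$. We claim that
$$\sqrt{\psi(\mathbb E[uv])}\le\sum_x\sqrt{\frac{\psi(u_x)\psi(v_x)}{\psi(1/p_x)}}. \tag{12}$$

**Case 1: $\mathbb E[uv]\ge0$.** By property 1, the left side is at most $\sum_x\sqrt{\psi(p_x|u_xv_x|)}$. For a nonzero term, $|u_x|$ and $|v_x|$ lie between $p_x|u_xv_x|$ and $1/p_x$, and the two pairs have the same product. Properties 2 and 1 give
$$\psi(p_x|u_xv_x|)\,\psi(1/p_x)\le\psi(|u_x|)\psi(|v_x|)\le\psi(u_x)\psi(v_x),$$
which proves (12).

**Case 2: $z=-\mathbb E[uv]\in(0,1]$.** For each $x$ with $u_xv_x<0$, put
$$\alpha_x=p_x\max(u_x,v_x),\qquad z_x=-\min(u_x,v_x)\in(0,1].$$
Let $\gamma=\mathbb E[u^-v^-]$. Since $u^-,v^-\le1$,
$$\sum\alpha_x\le\mathbb E[u^++v^+]=\mathbb E[u^-+v^-]\le1+\gamma .$$
Also, $\sum\alpha_xz_x\ge z+\gamma\ge z(1+\gamma)$. Property 3, with weights $\alpha_x/(1+\gamma)$ and $\sigma(0)=0$, gives $\sigma(z)\le\sum\alpha_x\sigma(z_x)$. By property 1,
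$$\alpha_x^2\le\frac{\psi(\max(u_x,v_x))}{\psi(1/p_x)}.$$
This proves (12).

**Averaging.** The Cauchy–Schwarz inequality turns (12) into
$$\psi(\mathbb E[uv])\le\Big(\sum_xp_x\psi(v_x)\Big)\Big(\sum_x\frac{\psi(u_x)}{\kappa(p_x)}\Big).$$
Take $1+u_x=p(x|s)/p_x$ and $1+v_x=p(x|y)/p_x$. By the Markov property, $1+\mathbb E[uv]$ is the density of $p_{S,Y}$ with respect to $p_S\times p_Y$. Averaging over $p_S\times p_Y$ gives the first inequality of the theorem. The second follows because $t\kappa(t)$ is increasing. ∎

### E. Proof of Theorem 6

**Lower bound.** Inequality (3) and Lemma 1(c) give $R_{\rm C}(R)\ge\Sigma(R)-1$.

**Construction.** Order the symbols so that $p_1\ge\dots\ge p_K$, and put $m_i=p_1+\dots+p_i$. Let $j$ be the largest index with $R\le p_j\kappa(p_j/m_j)$, or $j=0$ if there is none. Define
$$\epsilon_x=\frac{R}{p_x\kappa(p_x/m_j)}\quad(x\le j),\qquad\epsilon_x=1\quad(x>j).$$
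Since $t\kappa(t)$ is increasing, $\epsilon_x\le1$. Let $U$ be a random set that contains each $x$ independently with probability $\epsilon_x$. Set $Z=X$ if $X\in U$, and let $Z$ be an erasure symbol otherwise.

**Classification constraint.** If $j=0$, then $Z=X$ and (1) holds. Otherwise, let $W=0$ when $X\le j$ and $W=X$ when $X>j$. This variable is a function of $Z$.

If $I(X;Y)\le R$, then $I(X;Y|W=0)\le R/m_j$. Apply Theorem 5 conditionally on $W=0$:
$$I(S;Y|W=0)\le\sum_{x\le j}\epsilon_x\frac{p_x}{m_j}\,D_{\rm KL}(p_{S|X=x}\|p_{S|W=0})\le I(S;Z|W=0).$$
The second inequality adds the nonnegative contribution of the erasure symbol.

When $W\ne0$, the source is known and both conditional informations vanish. Hence
$$I(S;Y)\le I(S;W)+I(S;Y|W)\le I(S;W)+I(S;Z|W)=I(S;Z).$$
So $Z$ satisfies (1), and therefore so does $(Z,U)$.

**Rate.** Let $\pi=1-\sum_x\epsilon_xp_x$ be the erasure probability. Jensen's inequality gives
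$$H(Z|U)\le\sum_x\epsilon_xp_x\ln\frac1{p_x}+\pi\ln\frac1\pi .$$
Put $\mu_x=m_{\max(x,j)}$. The choice of $j$ ensures that
$$\epsilon_xp_x\,\kappa(p_x/\mu_x)\le R\quad\text{for all }x. \tag{13}$$
Since $\kappa(t)\ge\ln(1/t)-1$ and $\epsilon_x\le1$,
$$\epsilon_xp_x\ln\frac1{p_x}\le\min\Big\{R,\ p_x\ln\frac1{p_x}\Big\}+\epsilon_xp_x\Big(1+\ln\frac1{\mu_x}\Big).$$

The sum $\sum_x\epsilon_xp_x\ln(1/\mu_x)$ is a lower Riemann sum for the partition $\pi\le m_j\le\dots\le m_K=1$. It is therefore at most
$$\int_\pi^1\ln(1/m)\,dm=1-\pi+\pi\ln\pi .$$
Adding these bounds gives
$$H(Z|U)\le\Sigma(R)+2(1-\pi)\le\Sigma(R)+2. \tag{14}$$

**Multiplicative bounds.** Let $R\le H(X)$. Then $\Sigma(R)\ge R$, and the label $S=X$ shows that $R_{\rm C}(R)\ge R$.

For $p\le\frac12$ we have $p\ln(1/p)\ge h(p)/2$, so concavity gives $M(p,R)\ge\frac12\min\{R,h(p)\}$. At most one symbol has $p_x>\frac12$. By (3),
$$\Sigma(R)\le2R_{\rm C}(R)+R\le3R_{\rm C}(R).$$

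Finally, $\kappa$ is decreasing because $\psi$ is convex and $\psi(0)=0$. Since $\kappa(1)>\frac13$, (13) gives $\epsilon_xp_x\le\min\{3R,p_x\}$. For $p_x\le\frac12$, this is at most $3\min\{R,p_x\ln(1/p_x)\}$. Thus $1-\pi\le3\Sigma(R)+3R\le6\Sigma(R)$, and (14) gives $H(Z|U)\le13\,\Sigma(R)$. ∎
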